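# One Step Suffices: A Short Proof of the Error Bound for Reduced Rank Multi-Stage Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAMUSA method of Han and Zhang (2016) learns a low-rank weight matrix for several regression tasks through a sequence of truncated trace norm problems. Its main guarantee bounds the estimation error by a constant plus a term that decays geometrically with the stage. We give a short, self-contained proof that never compares two stages. It moves a solution slightly toward the true matrix and uses only that the regularizer is Lipschitz. The resulting bound is stronger than the original: the geometric term disappears, the threshold is arbitrary, the constant and the failure probability are smaller, and local minimizers are covered.

## Introduction

Multi-task learning (MTL) fits related tasks together so that each benefits from the data of the others (Caruana 1997). For linear models, relatedness is often expressed by a low-rank weight matrix and encouraged by a trace norm penalty (Argyriou, Evgeniou, and Pontil 2008). That penalty also shrinks the large singular values. Han and Zhang (2016) therefore cap it at a threshold and minimize the resulting non-convex objective in stages, a method they call RAMUSA.

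Their main result, Theorem 2 of their paper, bounds the trace norm error after each stage. They first establish a prediction inequality for an inner convex problem and then extend it across the stages. The singular values below the threshold enter their analysis, and each stage contributes a contraction factor.[^1]

In this paper, we show that neither part is needed. Every regularizer that the algorithm can select is 2-Lipschitz in the trace norm. One first-order inequality therefore bounds the error of a stage, whatever happened before it. The proof involves no oracle inequality, no comparison of singular values with the threshold, and no recursion.

[^1]: Their proofs are in a supplement that we have not been able to consult, so our comparison is with the route described in their paper. We know of no other proof.

## The RAMUSA Model

Table 1 collects the notation. Task $i\in\{1,\dots,m\}$ has a fixed data matrix $\mathbf X_i\in\mathbb R^{n\times d}$ and labels $\mathbf y_i\in\mathbb R^n$. For $\lambda,\tau>0$, the model is

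$$\min_{\mathbf W\in\mathbb R^{d\times m}}\ L(\mathbf W)+\lambda\sum_{j=1}^R\min(\sigma_j(\mathbf W),\tau),\qquad L(\mathbf W)=\frac1{mn}\sum_{i=1}^m\|\mathbf y_i-\mathbf X_i\mathbf w_i\|_2^2. \tag{1}$$

Table 1: Notation.

| Notation | Description |
|---|---|
| $\mathbf w_i$, $\Delta_i$ | Column $i$ of $\mathbf W$ and of $\Delta$ |
| $R$ | $\min(d,m)$ |
| $\sigma_j(\mathbf W)$ | The $j$-th largest singular value |
| $\lVert\mathbf W\rVert_*$ | $\sum_{j\le R}\sigma_j(\mathbf W)$ |
| $\lVert\mathbf W\rVert_{r^+}$ | $\sum_{j\le r}\sigma_j(\mathbf W)$, for $0\le r\le R$ |
| $\lVert\Delta\rVert_X$ | $\big(\frac1{mn}\sum_i\lVert\mathbf X_i\Delta_i\rVert_2^2\big)^{1/2}$ |

## The Multi-Stage Algorithm

The algorithm starts from $r=0$ and an arbitrary matrix $\hat{\mathbf W}^{(0)}$. Stage $l\ge1$ computes a solution $\hat{\mathbf W}^{(l)}_\star$ of

$$\min_{\mathbf W}\ L(\mathbf W)+\lambda\big(\|\mathbf W\|_*-\|\mathbf W\|_{r^+}\big), \tag{2}$$

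and then resets $r$ to the number of singular values of this solution that are at least $\tau$. In practice, problem (2) is approached by repeatedly solving the convex problem

$$\min_{\mathbf W}\ L(\mathbf W)+\lambda\big(\|\mathbf W\|_*-\mathrm{tr}(\mathbf A\mathbf W\mathbf B^T)\big), \tag{3}$$

where $\mathbf A\in\mathbb R^{r\times d}$ and $\mathbf B\in\mathbb R^{r\times m}$ have orthonormal rows computed from the previous iterate.

We need only one property of these problems.

**Lemma 1** *Write the objective of problem (2) or (3) as $L+\lambda p$. Then $p(\mathbf V)-p(\mathbf W)\le2\|\mathbf V-\mathbf W\|_*$ for all $\mathbf V,\mathbf W$.*

## Theoretical Analysis

We first bound the error of a single subproblem and then read off the theorem of Han and Zhang. Complete proofs are in the Appendix.

### Setup

The labels are $\mathbf y_i=\mathbf X_i\bar{\mathbf w}_i+\boldsymbol\delta_i$, where the true matrix $\bar{\mathbf W}$ has rank $\bar r$ and all noise entries are independent $\mathcal N(0,\sigma^2)$ variables. Fix $c>0$ and put

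$$\varepsilon=\exp\Big(-\tfrac12\big(c-d\ln(1+c/d)\big)\Big)\in(0,1),\qquad \eta=\sigma\sqrt{(d+c)/n}.$$

We use the eigenvalue assumption of Han and Zhang.

**Assumption 1** *There is $\kappa>0$ such that $\kappa\|\Delta\|_*\le\|\Delta\|_X$ for every $\Delta\in\mathbb R^{d\times m}$.*

Their paper leaves two pieces of notation undefined, so we state how we read them.

*The restricted set.* They introduce the assumption for any $\Delta$, and define $\kappa$ as a minimum over nonzero $\Delta$ with $\mathrm{rank}(\mathcal Q(\Delta))=s\le R$. Neither $\mathcal Q$ nor $s$ is specified. With $s$ free, this is Assumption 1. It is also Assumption 1 if $\mathcal Q$ is linear and $s$ is the largest rank it attains, since the set is then dense. If a smaller set is intended, our proofs are unchanged provided it contains the error matrix, which is the only place they apply the inequality.

*The noise scale.* Their condition on $\lambda$ contains an undefined constant $\phi$. We allow every value with

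$$\phi\ge\sigma\kappa\sqrt{mn}. \tag{4}$$

Applying Assumption 1 to a matrix with one nonzero entry shows that $\kappa\sqrt{mn}$ is at most the length of every column of every $\mathbf X_i$. Hence Eq. (4) covers the customary reading, $\phi=\sigma$ with feature columns of unit length. For unnormalized data, it covers $\sigma$ times any upper bound on the column, spectral, or Frobenius norms of the $\mathbf X_i$.

The Examples section shows that the original statement can fail if either point is left unconstrained.

### Estimation Error Bounds

**Theorem 1** *Under Assumption 1, the following holds with probability at least $1-\varepsilon^m$. Simultaneously for all $\lambda\ge0$, $r$, $\mathbf A$ and $\mathbf B$, every local minimizer $\hat{\mathbf W}$ of problem (2) or (3) satisfies*

$$\|\hat{\mathbf W}-\bar{\mathbf W}\|_*\le\frac{\lambda}{\kappa^2}+\frac{\eta}{\kappa}. \tag{5}$$

Since one event serves all the subproblems, $r$, $\mathbf A$ and $\mathbf B$ may depend on the data in any way. In the next theorem, $\hat{\mathbf W}^{(l+1)}_\star$ may thus be a global or local solution of problem (2), or the solution of problem (3) at any inner iteration.

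**Theorem 2** *Suppose that Assumption 1 holds and $\lambda\ge\frac{2\phi}{mn}\sqrt{d+c}$, with $\phi$ as in Eq. (4). With probability at least $1-\varepsilon^m\ge1-m\varepsilon$, for every $\tau>0$ and every $l\ge0$,*

$$\|\hat{\mathbf W}^{(l+1)}_\star-\bar{\mathbf W}\|_*\le\frac{\lambda(1+\sqrt m/2)}{\kappa^2}. \tag{6}$$

*In particular, if $\tau>\lambda\sqrt{R-\bar r}/\kappa^2$, then*

$$\|\hat{\mathbf W}^{(l+1)}_\star-\bar{\mathbf W}\|_*\le\Big(\frac{\lambda\sqrt{R-\bar r}}{\tau\kappa^2}\Big)^{l}\|\hat{\mathbf W}^{(0)}-\bar{\mathbf W}\|_*+\frac{\tau\lambda(\sqrt{\bar r}+1+\sqrt m)}{\tau\kappa^2-\lambda\sqrt{R-\bar r}}, \tag{7}$$

*and the last term alone bounds the error for every $l$, hence also as $l\to\infty$.*

The second part, with probability $1-m\varepsilon$, contains both conclusions of Han and Zhang's Theorem 2, namely their Eqs. (10) and (11). Two further points follow: (1) their limiting bound already holds after the first stage, and for $\bar r\ge1$ Eq. (6) improves it by a factor of at least two; (2) taking $\lambda=0$ in Theorem 1 shows that unregularized least squares meets the same bound. Eq. (7) therefore does not by itself explain the gains they observe from capping and from repeated stages.

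## Related Work

Stage-by-stage error bounds were developed for sparse regression by Zhang (2010) and for multi-task feature learning by Gong, Ye, and Zhang (2012a). Bi, Pan, and Sun (2017) give such bounds for a different low-rank relaxation. Han and Zhang (2016), the work closest to ours, relate their eigenvalue assumption to those of Lounici et al. (2009) and Chen, Zhou, and Ye (2011).

Our tools are standard. Testing first-order optimality in the direction of the true parameter is how Loh and Wainwright (2015) treat local optima of non-convex problems. Projecting the noise onto the column space of the design is classical, and Bunea, She, and Wegkamp (2011) use it in reduced rank regression. A chi-squared bound pooled over tasks appears in (Gong, Ye, and Zhang 2012b). The trace inequality reproved in Lemma 1 is due to Fan (1951). Our contribution is the observation that these tools give the whole RAMUSA bound in one step.

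## Examples

Two examples support the readings in the Setup. Neither is used in the proofs. Both have $\bar r=R$, so the geometric term in Eq. (7) vanishes for $l\ge1$.

**The scale $\phi$ must reflect the design.** Take $d=m=n=1$, $\mathbf X_1=x>0$, $\bar{\mathbf W}=1$, $\kappa=x$ and $\lambda=2\phi\sqrt{1+c}$. The solution of problem (2) lies within $\lambda/(2x^2)$ of $1+\delta/x$, and the right side of Eq. (7) is $3\lambda/x^2$. So Eq. (7) forces $|\delta|\le7\phi\sqrt{1+c}/x$. This has probability at least $1-\varepsilon$ only if $\phi$ is at least a positive multiple of $\sigma x$. Here Eq. (4) is thus necessary up to a factor depending on $c$.

**The restricted set cannot be arbitrary.** Take $d=n=c=m$, $\mathbf X_i=\mathbf I_m$, $\bar{\mathbf W}=m\mathbf I_m$, $\sigma=\phi=\tau=1$ and $\lambda=2\sqrt{2m}/m^2$. Imposing Assumption 1 only on rank-one matrices would give $\kappa=1/m$ and a bound of order $m$ in Eq. (7). With probability tending to one, the noise matrix $\mathbf E$ satisfies $\|\mathbf E\|_F^2\ge m^2/2$ and $\sigma_1(\mathbf E)\le3\sqrt m$ (Davidson and Szarek 2001). The first stage lowers the singular values of $\bar{\mathbf W}+\mathbf E$ by $\sqrt{2m}$, which leaves them all above $\tau$ for large $m$. The second stage is then unpenalized, and its error is $\|\mathbf E\|_*\ge\|\mathbf E\|_F^2/\sigma_1(\mathbf E)\ge m^{3/2}/6$. So Eq. (7) would fail, although $1-m\varepsilon\to1$.

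## Conclusion and Future Work

We proved the RAMUSA error bound, in a stronger form, from a Lipschitz estimate, a chi-squared tail bound, and one first-order inequality. A guarantee that explains the benefit of later stages would have to separate RAMUSA from least squares. A natural setting for such a result is one in which the nonzero singular values of $\bar{\mathbf W}$ lie well above $\tau$.

## Appendix: Proofs

### Proof of Lemma 1

Write $p=\|\cdot\|_*-h$. Both choices of $h$ are subadditive and at most $\|\cdot\|_*$, so

$$p(\mathbf V)-p(\mathbf W)\le\|\mathbf V-\mathbf W\|_*+h(\mathbf W-\mathbf V)\le2\|\mathbf V-\mathbf W\|_*.$$

For completeness, we verify these two textbook properties of $h$. If $\mathbf W$ has singular vectors $\mathbf u_j,\mathbf v_j$, then $\mathrm{tr}(\mathbf A\mathbf W\mathbf B^T)=\sum_j\sigma_j(\mathbf W)a_j$ with $a_j=\langle\mathbf A\mathbf u_j,\mathbf B\mathbf v_j\rangle$. By Cauchy–Schwarz, $|a_j|\le1$ and $\sum_j|a_j|\le\|\mathbf A\|_F\|\mathbf B\|_F=r$. Thus $\mathrm{tr}(\mathbf A\mathbf W\mathbf B^T)\le\|\mathbf W\|_{r^+}\le\|\mathbf W\|_*$. The leading $r$ singular vectors attain equality in the first inequality, so $\|\cdot\|_{r^+}$ is a maximum of linear functions and is subadditive. ∎

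### Proof of Theorem 1

Let $\mathbf P_i$ be the orthogonal projection onto the column space of $\mathbf X_i$. Then $S=\sigma^{-2}\sum_i\|\mathbf P_i\boldsymbol\delta_i\|_2^2$ is chi-squared with at most $md$ degrees of freedom. Markov's inequality for $e^{\theta S}$, with $\theta=\frac{c}{2(d+c)}$, gives

$$\Pr\big(S>m(d+c)\big)\le e^{-\theta m(d+c)}(1-2\theta)^{-md/2}=\varepsilon^m.$$

Assume from now on that $S\le m(d+c)$.

Let $\hat{\mathbf W}$ be a local minimizer of $L+\lambda p$, and put $\Delta=\hat{\mathbf W}-\bar{\mathbf W}$. By Cauchy–Schwarz,

$$N:=\frac1{mn}\sum_i\langle\boldsymbol\delta_i,\mathbf X_i\Delta_i\rangle=\frac1{mn}\sum_i\langle\mathbf P_i\boldsymbol\delta_i,\mathbf X_i\Delta_i\rangle\le\eta\|\Delta\|_X.$$

The residual of task $i$ at $\hat{\mathbf W}-t\Delta$ is $\boldsymbol\delta_i-(1-t)\mathbf X_i\Delta_i$. For small $t>0$, local minimality and Lemma 1 therefore give

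$$(2t-t^2)\|\Delta\|_X^2-2tN=L(\hat{\mathbf W})-L(\hat{\mathbf W}-t\Delta)\le2\lambda t\|\Delta\|_*.$$

Divide by $2t$, let $t\to0$, and apply Assumption 1:

$$\|\Delta\|_X^2\le N+\lambda\|\Delta\|_*\le(\eta+\lambda/\kappa)\|\Delta\|_X.$$

Hence $\kappa\|\Delta\|_*\le\|\Delta\|_X\le\eta+\lambda/\kappa$, which is Eq. (5). ∎

### Proof of Theorem 2

The condition on $\lambda$ and Eq. (4) give $\lambda\ge2\kappa\eta/\sqrt m$, so Eq. (5) implies Eq. (6). Under the condition on $\tau$, the first term on the right of Eq. (7) is nonnegative. The second is at least $\lambda(1+\sqrt m)/\kappa^2$, which exceeds the right side of Eq. (6). Finally, $\varepsilon^m\le\varepsilon\le m\varepsilon$. ∎
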